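\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title{Monotone extensions characterize\\ compact convex sets in dual systems}
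\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the converse of the Minty--Debrunner--Flor extension theorem in an
arbitrary dual system $(X,Y)$. A non-empty convex set $K\subset X$ is weakly
compact if and only if every monotone subset of $K\times Y$ is monotonically
related to a point of $K\times\{0\}$. If $K$ is also weakly closed, it is weakly
compact if and only if every maximal monotone operator with domain in $K$ is
surjective. Unlike James's theorem, these criteria need no completeness
assumption. Cyclically monotone sets do not suffice: they detect exactly the
intersection property for decreasing sequences of relatively closed convex
subsets of $K$. The proof rests on an averaging construction that turns a
transfinite chain of sets into a monotone operator. As an application, a
Hausdorff locally convex space is semi-reflexive if and only if every maximal
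monotone operator on it with bounded domain is surjective, or merely has
strongly dense range.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real vector spaces and let $\ip{\cdot}{\cdot}$ be a bilinear
form on $X\times Y$. No separation is required of this dual system. The points
monotonically related to a set $G\subset X\times Y$ form the set
\[
G^{+}:=\{(x,y)\in X\times Y\mid \ip{x-u}{y-v}\ge0\ \text{ for all }(u,v)\in G\},
\]
and $G$ is monotone when $G\subset G^+$. We ask which non-empty convex sets
$K\subset X$ have the following extension property:
\begin{equation}\label{ext}
G^{+}\cap(K\times\{0\})\neq\emptyset\quad\text{for every monotone }G\subset K\times Y.
\end{equation}
Equivalently, for every monotone $G\subset K\times Y$, the Minty variational
inequality
\[
\ip{u-x}{v}\ge 0\qquad((u,v)\in G)
\]
should have a solution $x\in K$.

Compact convex sets have this property, by the theorems of Minty \cite{Minty},
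Debrunner--Flor \cite{DF} and Browder \cite{Browder}. Voisei \cite{Voisei}
carried these results over to general dual systems and to compact target sets in
$X\times Y$. In particular, (\ref{ext}) holds whenever $K$ is
$\sigma(X,Y)$-compact. In \cite[Section 5]{Voisei} compactness is motivated by the
need to attain the infimum of a lower semicontinuous convex function. Attainment
of an infimum involves only a sequence of sublevel sets, so one might expect a
weaker, countable hypothesis to be enough.

For closed convex sets in a Banach space there is no room for such a hypothesis.
Taking $G=K\times\{v\}$ in (\ref{ext}) shows that every continuous linear
functional attains its infimum on $K$, and James's theorem \cite{James} then
gives weak compactness. In a general dual system this argument is not available.
James's theorem fails already in incomplete normed spaces \cite{James71}. Without
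completeness, \v Smulian's criterion \cite{Smulian} on decreasing sequences of
closed convex sets fails as well, and so does Eberlein's theorem; see
\cite{Floret}. The nonlinear and one-sided versions of James's theorem in
\cite{ORG,SR,COP} are Banach space results; see also the exposition \cite{MW}.
Lassonde \cite{Lassonde} proved a converse of Minty's theorem of a different
kind, in which the sets are assumed compact and the monotonicity of the operator
is deduced. We know of no earlier result that deduces compactness from
(\ref{ext}) without a completeness assumption.

Our main result, Theorem \ref{main}, is that \emph{in every dual system, a
non-empty convex set has property \textup{(\ref{ext})} if and only if it is
$\sigma(X,Y)$-compact}. For weakly closed convex sets we prove more. If such a set
$K$ is not compact, then some maximal monotone operator with domain in $K$ has a
range that misses the whole polar of $K-K$. Hence no target whose second
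projection is uniformly bounded on $K-K$ can make up for the lack of compactness
(Corollary \ref{targets}). We also obtain characterizations of semi-reflexive
spaces and of barrelled Mackey spaces (Corollaries \ref{semi} and \ref{barrel}).

We then determine what smaller classes of sets $G$ can detect. Cyclically monotone
sets give exactly \v Smulian's countable intersection property (Theorem
\ref{cyc}). Countable monotone sets give exactly the compactness of the images of
$K$ under sequences of functionals from $Y$ (Corollary \ref{count}). Both
properties are strictly weaker than compactness. The main theorem therefore cannot
be proved with subdifferentials, nor with operators having countable graphs.

The new ingredient is Theorem \ref{chain}. Given a well-ordered decreasing chain
of subsets of $K$, we follow the maximum of a linear functional down the chain and
average the maximizers, with weights given by the successive losses of the
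maximum. This average depends monotonically on the functional. A point related to
the resulting operator must lie a fixed fraction of the way from the first set of
the chain towards its limit, however long the chain is. A transfinite intersection
problem is thereby reduced to a countable one. The construction can be viewed as a
nonlinear, transfinite relative of the triangular skew operator of Gossez
\cite{Gossez}. The proof of its monotonicity uses the area argument behind Young's
inequality.

The results are stated in Section \ref{S3} and proved in Sections
\ref{S4}--\ref{S6}. Section \ref{S7} contains the examples and Section \ref{S8}
the applications.

\section{Preliminaries}\label{S2}

Unless another topology is named, topological terms in $X$ refer to the weak
topology $\sigma(X,Y)$. We write $D(T)$ and $R(T)$ for the domain and the range of
$T:X\rightrightarrows Y$, and $\sigma_A(v):=\sup_{u\in A}\ip{u}{v}$ for the support
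functional of a set $A$. By Zorn's lemma, for every monotone $G$ there is a maximal
monotone operator $T$ with $G\subset\Graph T\subset G^+$.

A set $G$ is \emph{cyclically monotone} if
$\sum_{l=1}^n\ip{u_{l+1}-u_l}{v_l}\le0$ whenever $(u_l,v_l)\in G$ and
$u_{n+1}=u_1$. Such a set is monotone. Given a family $(p_j,a_j)_{j\in J}$ in
$X\times\R$, we call the index $j$ \emph{active at} $v\in Y$ if
\[
\ip{p_j}{v}-a_j=\sup_{k\in J}\,(\ip{p_k}{v}-a_k).
\]
The \emph{active set} of the family is
$\{(p_j,v)\mid j\text{ is active at }v\}$. It is cyclically monotone, because
$\ip{p_k-p_j}{v}\le a_k-a_j$ when $j$ is active at $v$.

\medskip

Let $(\hat X,\hat Y):=(X/Y^\perp,Y/X^\perp)$ be the separated version of the system
\cite[Section 4]{Voisei}. The quotient maps preserve the coupling, and the open
subsets of $X$ are exactly the preimages of the open subsets of $\hat X$. Hence $K$
is compact if and only if its image $\hat K$ is compact, and the relatively closed
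convex subsets of $K$ correspond to those of $\hat K$. The (cyclically) monotone
subsets of $\hat K\times\hat Y$ are the images of those of $K\times Y$. Maximal
monotone graphs in $X\times Y$ are the preimages of maximal monotone graphs in
$\hat X\times\hat Y$, and a closed $K$ is the preimage of $\hat K$. Thus every
condition in Theorems \ref{main} and \ref{cyc} below holds for $K$ if and only if
it holds for $\hat K$. \emph{In the rest of this section, and in the proofs of these
theorems, we may and do assume that the system is separated.}

\medskip

We regard $X$ as a subspace of the algebraic dual $Y^{\#}$, which carries the
topology $\sigma(Y^\#,Y)$. For a non-empty $A\subset X$, let $\wt A$ be its closed
convex hull in $Y^\#$. By the separation theorem,
\[
\wt A=\{\xi\in Y^\#\mid \ip{\xi}{v}\le\sigma_A(v)\ \text{ for all }v\in Y\}.
\]
Let $K\subset X$ be non-empty and convex. We use the following facts.
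\begin{itemize}
\item $\wt K\cap X=\cl K$, and $\wt C\cap K=C$ for every non-empty relatively
closed convex $C\subset K$.
\item If $K$ is bounded, that is, if $\sigma_K$ is finite, then $\wt K$ is compact
by Tychonoff's theorem. In this case $K$ is compact if and only if $K=\wt K$.
\end{itemize}
The \emph{oscillation} of $v\in Y$ on $K$ is
\[
|v|=|v|_K:=\sup\{\ip{u-u'}{v}\mid u,u'\in K\}\in[0,+\infty].
\]
When $K$ is bounded, $|\cdot|$ is a seminorm, and we put
\[
\|\xi-\xi'\|:=\sup\{\ip{\xi-\xi'}{v}\mid v\in Y,\ |v|\le1\}\qquad(\xi,\xi'\in\wt K).
\]
This defines a metric on $\wt K$, which satisfies
\[
\|\xi-\xi'\|\le1,\qquad \ip{\xi-\xi'}{v}\le\|\xi-\xi'\|\,|v|.
\]
A bounded convex set $K$ is \emph{countably convex} if it contains every sum
$\sum_j\lambda_ju_j\in Y^\#$ with $u_j\in K$, $\lambda_j\ge0$ and
$\sum_j\lambda_j=1$. Such a sum is a $\|\cdot\|$-limit of finite convex
combinations. So $K$ is countably convex as soon as it is $\|\cdot\|$-closed in
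$\wt K$.

\section{The extension theorem and its converse}\label{S3}

We first recall the two classical results discussed in the introduction. The first
is given in the form of \cite[Theorems 13 and 16]{Voisei}. The second is quoted
only for comparison and is not used in the proofs.

\begin{theorem}[Minty, Debrunner--Flor]\label{DF}
Let $(X,Y,\ip{\cdot}{\cdot})$ be a dual system and let $K\subset X$ be non-empty,
convex and $\sigma(X,Y)$-compact. Then $G^+\cap(K\times\{y\})\ne\emptyset$ for every
monotone $G\subset K\times Y$ and every $y\in Y$. In particular, $R(T)=Y$ for every
maximal monotone $T$ with $D(T)\subset K$.
\end{theorem}

\begin{theorem}[James \cite{James}]
A non-empty weakly closed subset of a complete Hausdorff locally convex space is
weakly compact if and only if every continuous linear functional attains its
supremum on it.
\end{theorem}

Our results are the following.

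\begin{theorem}\label{main}
Let $(X,Y,\ip{\cdot}{\cdot})$ be a dual system and let $K\subset X$ be non-empty and
convex. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $K$ is $\sigma(X,Y)$-compact.
\item[\textup{(ii)}] $G^+\cap(K\times\{0\})\ne\emptyset$ for every monotone
$G\subset K\times Y$.
\end{itemize}
If, in addition, $K$ is $\sigma(X,Y)$-closed, they are also equivalent to each of
the following.
\begin{itemize}
\item[\textup{(iii)}] $R(T)=Y$ for every maximal monotone $T:X\rightrightarrows Y$
with $D(T)\subset K$.
\item[\textup{(iv)}] For every maximal monotone $T:X\rightrightarrows Y$ with
$D(T)\subset K$, there is $y\in R(T)$ with $|y|_K\le1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{cyc}
Let $(X,Y,\ip{\cdot}{\cdot})$ be a dual system and let $K\subset X$ be non-empty and
convex. The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $G^+\cap(K\times\{0\})\ne\emptyset$ for every cyclically monotone
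$G\subset K\times Y$.
\item[\textup{(b)}] Every decreasing sequence of non-empty relatively closed convex
subsets of $K$ has a non-empty intersection.
\end{itemize}
\end{theorem}

\begin{remark}
Closedness cannot be omitted for (iii) and (iv), as $K=(0,1)\subset\R$ shows. Since
no separation is assumed, Theorem \ref{main} applies to $(X,Y_0)$ for every linear
subspace $Y_0\subset Y$. Thus $\sigma(X,Y_0)$-compactness of $K$ is exactly what is
needed to extend all monotone subsets of $K\times Y_0$ into $K\times\{0\}$.
\end{remark}

Conditions (ii) and (iv) will be treated together through a common consequence.

\begin{definition}
A set $G\subset K\times Y$ is \emph{confined} if $G^+\subset\cl K\times Y$. We
consider the condition
\begin{itemize}
\item[(W)] for every confined monotone $G\subset K\times Y$ there is $(x,y)\in G^+$
with $x\in K$ and $|y|\le\frac14$,
\end{itemize}
and we denote by (W$_c$) the same condition for confined cyclically monotone sets.
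\end{definition}

\begin{lemma}\label{red}
We have \textup{(ii)}$\Rightarrow$\textup{(W)}$\Rightarrow$\textup{(W$_c$)} and
\textup{(ii)}$\Rightarrow$\textup{(a)}$\Rightarrow$\textup{(W$_c$)}. If $K$ is
closed, then \textup{(iv)}$\Rightarrow$\textup{(W)}.
\end{lemma}

\begin{proof}
Only the last implication needs an argument. Let $G$ be confined and monotone, and
let $T$ be a maximal monotone extension of $G$. Then
$\Graph T\subset G^+\subset K\times Y$. Apply (iv) to the maximal monotone operator
$4T$.
\end{proof}

\section{Boundedness and completeness of the target set}\label{S4}

In this section $K\subset X$ is non-empty and convex.

\begin{lemma}\label{bdd}
If \textup{(W$_c$)} holds, then $K$ is bounded.
\end{lemma}

\begin{proof}
After a translation we may assume that $0\in K$. If $K$ is unbounded, there are
$y_0\in Y$ and $x_n\in K$ with $\ip{x_n}{y_0}\ge n^2$ for $n\ge1$. Put
\[
C:=\{0\}\cup\{x_n/n\mid n\ge1\}\subset K,\qquad
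G:=\{(u,v-y_0)\mid u\in C,\ v\in Y,\ \ip{u}{v}=\sigma_C(v)\}.
\]
The set $G$ is a translate of an active set, so it is cyclically monotone. Let
$(x,y)\in G^+$.

If $\sigma_K(v)<\infty$, then $\limsup_n\ip{x_n/n}{v}\le0$, so $v$ attains its
supremum on $C$ at some point $u$. For all $t>0$ we have $(u,tv-y_0)\in G$, hence
$\ip{x-u}{y+y_0-tv}\ge0$. Letting $t\to\infty$ gives
$\ip{x}{v}\le\ip{u}{v}\le\sigma_K(v)$. Thus $x\in\cl K$, and $G$ is confined.

Taking $v=0$ in the definition of $G$ gives $\ip{x-u}{y+y_0}\ge0$ for all $u\in C$.
So $y+y_0$ is bounded above on $C$, whereas $y_0$ is not. Hence $|y|=\infty$ for
every $(x,y)\in G^+$, which contradicts (W$_c$).
\end{proof}

\begin{lemma}\label{compl}
If \textup{(W$_c$)} holds and $K$ is not contained in a line, then $K$ is
$\|\cdot\|$-closed in $\wt K$. In particular, $K$ is countably convex.
\end{lemma}

\begin{proof}
By Lemma \ref{bdd}, $K$ is bounded. Let $\xi\in\wt K$ be a $\|\cdot\|$-limit of
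points of $K$. Choose $k_1,k_2\in K$ such that the vectors $e_i:=k_i-\xi$ are
linearly independent, and $f\in Y$ with $\ip{e_1}{f}=1$ and $\ip{e_2}{f}=-1$. Put
$L:=4|f|+3$.

The points $\xi+e_i/n=(1-1/n)\xi+k_i/n$ are also $\|\cdot\|$-limits of points of
$K$. So there are $p_{n,i}\in K$ with
\begin{equation}\label{pni}
\|p_{n,i}-(\xi+e_i/n)\|\le\frac1{2Ln^2}\qquad(n\ge1,\ i=1,2).
\end{equation}
In particular, $\|p_{n,i}-\xi\|\le2/n$. Let $G$ be the active set of the family
$(p_{n,i},\,1/n+1/n^2)$. The indices active at $v$ are those that maximize
\[
\ell_{n,i}(v):=\ip{p_{n,i}-\xi}{v}-\frac1n-\frac1{n^2}.
\]
Since $\ell_{n,i}(v)\to0$ as $n\to\infty$, an active index exists whenever some
$\ell_{n,i}(v)$ is positive.

\smallskip
\emph{Step 1: $G$ is confined.} Let $(x,y)\in G^+$. The function
$N(v):=\sup_{n,i}\ip{p_{n,i}-\xi}{v}$ is finite, sublinear and non-negative. As
$N(v)\le\sigma_K(v)-\ip{\xi}{v}$, it suffices to show that
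\begin{equation}\label{Nv}
\ip{x-\xi}{v}\le N(v)\qquad(v\in Y).
\end{equation}
Suppose that $N(v)>0$. For all large $t$ there is then $u_t$ with $(u_t,tv)\in G$,
and
\[
\ip{x-\xi}{v}\le\ip{u_t-\xi}{v}+\tfrac1t\ip{x-u_t}{y}\le N(v)+\tfrac1t\ip{x-u_t}{y}.
\]
Since $K$ is bounded, (\ref{Nv}) follows as $t\to\infty$.

Suppose that $N(v)=0$. By (\ref{pni}), $N(w)>0$ whenever $\ip{e_i}{w}>0$ for some
$i$. Hence the continuous convex function $t\mapsto N(v+tf)$ is positive for large
$|t|$, and its zero set is a compact interval $[t_-,t_+]$ containing $0$. By the
first case and continuity, the affine function $t\mapsto\ip{x-\xi}{v+tf}$ is
non-positive at $t_-$ and at $t_+$. It is therefore non-positive at $0$, which is
(\ref{Nv}).

\smallskip
\emph{Step 2: $\xi\in K$.} By (W$_c$) there is $(x,y)\in G^+$ with $x\in K$ and
$|y|\le\frac14$. Fix $h\in Y$ with $|h|\le\frac12$, let $w$ be either of $h+f$ and
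$h-f$, and put $m(v):=\max\{\ip{e_1}{v},\ip{e_2}{v}\}$. Then
\[
m(y)\le\tfrac14,\qquad m(y+4w)\ge4\left(1-\tfrac12\right)-\tfrac14=\tfrac74 .
\]
Given $0<\eps<\frac12$, there is thus $t\in(0,4)$ such that $v:=y+tw$ satisfies
$m(v)=1+\eps$. Since $|v|\le L$, (\ref{pni}) gives
\[
\frac{\eps}{n}-\frac3{2n^2}\le\max_{i}\ell_{n,i}(v)\le\frac{\eps}{n}-\frac1{2n^2}
\qquad(n\ge1).
\]
By the left inequality, some index $(n,i)$ is active at $v$ and has
$\ell_{n,i}(v)>0$. By the right inequality, $1/n<2\eps$. From
$\ip{x-p_{n,i}}{y-v}\ge0$ and $y-v=-tw$ we get
\[
\ip{x-\xi}{w}\le\ip{p_{n,i}-\xi}{w}\le4\eps|w|.
\]
Letting $\eps\to0$ yields $\ip{x-\xi}{h\pm f}\le0$, hence $\ip{x-\xi}{h}\le0$. This
holds for all $h$ in a symmetric absorbing set, so $\xi=x\in K$.
\end{proof}

\section{Monotone sets generated by a chain}\label{S5}

In this section $K\subset X$ is non-empty, bounded and convex.

\begin{definition}
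Let $\kappa$ be an infinite cardinal. A \emph{chain in} $K$ is a decreasing family
$(A_\alpha)_{\alpha<\kappa}$ of non-empty subsets of $K$ whose support functionals
$\sigma_\alpha:=\sigma_{A_\alpha}$ satisfy
\begin{equation}\label{cont}
\sigma_\lambda=\inf_{\alpha<\lambda}\sigma_\alpha\quad
\text{for every limit ordinal }0<\lambda<\kappa.
\end{equation}
For $\beta<\kappa$, we call $v\in Y$ \emph{$\beta$-regular} if
$\sigma_\beta(v)<\sigma_0(v)$ and $v$ attains its supremum on $A_\alpha$ for every
$\alpha\le\beta$. We also put
\[
F:=\bigcap_{\alpha<\kappa}\wt{A_\alpha},\qquad
\sigma_\infty:=\inf_{\alpha<\kappa}\sigma_\alpha .
\]
\end{definition}

For each $v$, the sets
$\{\xi\in\wt{A_\alpha}\mid\ip{\xi}{v}\ge\sigma_\infty(v)\}$ are non-empty, compact
and decreasing. Hence $F$ is a non-empty compact convex subset of $\wt K$ with
support functional $\sigma_\infty$. It may be disjoint from $K$.

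\medskip
\noindent\textbf{Heuristic motivation.}
To push a related point towards $F$, one would like to use the subdifferential of a
penalty that decreases strictly along the chain. A real-valued penalty cannot
decrease strictly uncountably many times, so no single system of weights will serve.
On the other hand, for each fixed $v$ the numbers $\sigma_\alpha(v)$ drop only
countably many times. We therefore let each $v$ use its own drops as weights. Cyclic
monotonicity is lost in general, but monotonicity survives.

\begin{theorem}\label{chain}
Let $K$ be bounded and countably convex, and let $(A_\alpha)_{\alpha<\kappa}$ be a
chain in $K$. There is a monotone $G\subset K\times Y$ with the following property.
If $(x,y)\in G^+$, $\beta<\kappa$, and $v$ is $\beta$-regular, then
\begin{equation}\label{one}
\ip{x}{v}\le\sigma_0(v).
\end{equation}
If, in addition, $x\in K$ and $|y|\le\frac14$, then
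\begin{equation}\label{two}
\ip{x}{v}\le\tfrac34\,\sigma_0(v)+\tfrac14\,\sigma_\beta(v).
\end{equation}
\end{theorem}

\begin{proof}
Order $\Lambda:=\kappa\times[0,1)$ lexicographically. For $w\in Y$ define
\[
d_w(\alpha,s):=\sigma_0(w)-(1-s)\sigma_\alpha(w)-s\,\sigma_{\alpha+1}(w),
\qquad(\alpha,s)\in\Lambda .
\]
The function $d_w$ is non-negative and non-decreasing on $\Lambda$. Let $V$ be the
set of all $v\in Y$ that, for some $\beta<\kappa$, are $\beta$-regular and satisfy
$\sigma_0(v)-\sigma_\beta(v)\ge1$.

\smallskip
\emph{Step 1: construction of $G$.} Fix $v\in V$ and a corresponding $\beta$. For
$\alpha\le\beta$, choose $a_\alpha\in A_\alpha$ with
$\ip{a_\alpha}{v}=\sigma_\alpha(v)$.

For $t\in[0,1)$, consider the least ordinal $\gamma\le\beta$ with
$\sigma_0(v)-\sigma_\gamma(v)>t$. It is not $0$, and by (\ref{cont}) it is not a
limit ordinal. It follows that the intervals
\[
I_\alpha:=[\,\sigma_0(v)-\sigma_\alpha(v),\ \sigma_0(v)-\sigma_{\alpha+1}(v)\,)\cap[0,1),
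\qquad\alpha<\beta,
\]
partition $[0,1)$. Only countably many of them are non-empty. For $t\in I_\alpha$
there is a unique $s\in[0,1)$ with $d_v(\alpha,s)=t$, and we set
\[
\tau_v(t):=(\alpha,s)\in\Lambda,\qquad q_v(t):=(1-s)a_\alpha+s\,a_{\alpha+1}\in K.
\]
Since $d_v(\tau_v(t))=t$, the map $\tau_v$ is increasing. By construction,
\begin{equation}\label{q}
\ip{q_v(t)}{v}=\sigma_0(v)-t,\qquad
\ip{q_v(t)}{w}\le\sigma_0(w)-d_w(\tau_v(t))\quad(w\in Y).
\end{equation}
Define $u(v)\in Y^\#$ by
\[
\ip{u(v)}{w}:=\int_0^1\ip{q_v(t)}{w}\,dt\qquad(w\in Y).
\]
On each non-empty $I_\alpha$ the map $q_v$ is affine. So $u(v)$ is the countable
convex combination of the values of $q_v$ at the midpoints of these intervals, with
their lengths as weights. Therefore $u(v)\in K$. Put
\[
G:=\{(u(v),v)\mid v\in V\}.
\]

\smallskip
\emph{Step 2: $G$ is monotone.} Let $v,w\in V$. By (\ref{q}),
\begin{equation}\label{diag}
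\ip{u(v)}{v}=\sigma_0(v)-\tfrac12,\qquad\ip{u(w)}{w}=\sigma_0(w)-\tfrac12 .
\end{equation}
The functions $\varphi:=d_w\circ\tau_v$ and $\psi:=d_v\circ\tau_w$ are non-negative,
bounded and non-decreasing on $[0,1)$. Let $t,t'\in[0,1)$. If
$\tau_w(t')\le\tau_v(t)$, then
\[
t'=d_w(\tau_w(t'))\le d_w(\tau_v(t))=\varphi(t).
\]
Otherwise $\tau_v(t)<\tau_w(t')$, and in the same way $t\le\psi(t')$. Hence the two
Borel sets $\{(t,t')\mid t'\le\varphi(t)\}$ and $\{(t,t')\mid t\le\psi(t')\}$ cover
the square $[0,1)^2$. Comparing areas, we find
\[
\int_0^1\varphi(t)\,dt+\int_0^1\psi(t')\,dt'\ge1 .
\]
Together with (\ref{q}) and (\ref{diag}), this gives
\[
\ip{u(v)}{w}+\ip{u(w)}{v}\le\sigma_0(w)+\sigma_0(v)-1=\ip{u(v)}{v}+\ip{u(w)}{w},
\]
that is, $\ip{u(v)-u(w)}{v-w}\ge0$.

\smallskip
\emph{Step 3: the estimates.} Let $(x,y)\in G^+$ and put
$r:=\sup_{u\in K}\ip{x-u}{y}$, a finite number. Let $v$ be $\beta$-regular. For
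$t\ge t_0:=(\sigma_0(v)-\sigma_\beta(v))^{-1}$ we have $tv\in V$. From
$\ip{x-u(tv)}{y-tv}\ge0$ and (\ref{diag}) we obtain
\[
\ip{x}{v}\le\sigma_0(v)+\frac{r-\frac12}{t}.
\]
Letting $t\to\infty$ gives (\ref{one}). If $x\in K$ and $|y|\le\frac14$, then
$r\le\frac14$, and the choice $t=t_0$ gives (\ref{two}).
\end{proof}

\section{Necessity of compactness}\label{S6}

\subsection{The countable case}

A sequence $(x_n)_{n\ge0}$ in a bounded convex set $K$ defines the chain
$A_n:=\{x_m\mid m\ge n\}$; condition (\ref{cont}) is void here. For this chain
$\sigma_\infty(v)=\limsup_m\ip{x_m}{v}$. If $\sigma_n(v)>\sigma_\infty(v)$, then $v$
attains its supremum on each of $A_0,\dots,A_n$. The next lemma provides many such
functionals.

\begin{lemma}\label{peak}
Let $K$ be bounded and convex. Let a sequence in $K$ have a
$\sigma(Y^\#,Y)$-cluster point $\xi$ at positive $\|\cdot\|$-distance from $K$. Then
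it has a subsequence $(x_n)_{n\ge0}$ with the following property. For all $v\in Y$
and $\eps>0$ there is $\eta>0$ such that, for every $n$, some $w\in Y$ satisfies
\[
|w|\le\eps,\qquad \sigma_n(v+w)\ge\sigma_\infty(v+w)+\eta,\qquad
\sigma_n(v-w)\ge\sigma_\infty(v-w)+\eta .
\]
\end{lemma}

\begin{proof}
Denote the given sequence by $(x_n)$. There are $\delta\in(0,1)$ and $f_n\in Y$ with
$|f_n|\le1$ and $\ip{x_n-\xi}{f_n}\ge\delta$. Since $\xi$ is a cluster point, we can
pass to a subsequence of the pairs $(x_n,f_n)$ for which
\begin{equation}\label{null}
\lim_{m}\ip{x_m-\xi}{f_n}=0\qquad\text{for every }n.
\end{equation}
Given $v$ and $\eps$, put $\eta:=\eps\delta^2/16$. Given $n$, choose first $j\ge n$
and then $k>j$ such that
\[
\ip{x_j}{v}\ge\sigma_\infty(v)-\eta,\qquad\ip{x_k}{v}\ge\sigma_\infty(v)-\eta,\qquad
\ip{x_k-\xi}{f_j}\le\delta^2/4 .
\]
Let $w:=\frac\eps2\left(f_j-\frac\delta2f_k\right)$. Then $|w|\le\eps$ and
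\[
\ip{x_j-\xi}{w}\ge\frac\eps2\Big(\delta-\frac\delta2\Big)\ge2\eta,\qquad
\ip{x_k-\xi}{w}\le\frac\eps2\Big(\frac{\delta^2}4-\frac{\delta^2}2\Big)=-2\eta .
\]
By (\ref{null}), $\sigma_\infty(v\pm w)=\sigma_\infty(v)\pm\ip{\xi}{w}$. Hence
$\ip{x_j}{v+w}\ge\sigma_\infty(v+w)+\eta$ and
$\ip{x_k}{v-w}\ge\sigma_\infty(v-w)+\eta$.
\end{proof}

\begin{proposition}\label{seq}
Let $K$ be a convex set that is not contained in a line. Assume either that
\textup{(a)} holds, or that $K$ is closed and \textup{(W)} holds. Then \textup{(b)}
holds.
\end{proposition}

\begin{proof}
In both cases (W$_c$) holds. By Lemmas \ref{bdd} and \ref{compl}, $K$ is bounded,
$\|\cdot\|$-closed in $\wt K$, and countably convex.

Let $(C_n)_{n\ge0}$ be a decreasing sequence of non-empty relatively closed convex
subsets of $K$. Pick $x_n\in C_n$ and a cluster point $\xi\in\wt K$ of $(x_n)$. If
$\xi\in K$, then $\xi\in\bigcap_nC_n$. Otherwise $\xi$ is at positive distance from
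$K$, and we replace $(x_n)$ by the subsequence given by Lemma \ref{peak}. The
associated chain satisfies $A_n\subset C_n$, so $F\cap K\subset\bigcap_nC_n$. It
remains to find a point of $F\cap K$.

\smallskip
\emph{Case 1: \textup{(a)} holds.} Let $G$ be the active set of the family
$(x_m,2^{-m})$, and take $x\in K$ with $(x,0)\in G^+$. Fix $v\in Y$ and $s>0$. Apply
Lemma \ref{peak} to $sv$ and $\eps=s^2$, with $n$ so large that $2^{-n}<\eta$. For
$v':=sv+w$ we get
\[
\sup_m\,(\ip{x_m}{v'}-2^{-m})>\sigma_\infty(v')=\limsup_m\,(\ip{x_m}{v'}-2^{-m}).
\]
So some index $m=m(s)$ is active at $v'$, and
\[
2^{-m}<\ip{x_m}{v'}-\sigma_\infty(v')\le|v'|\le s|v|+s^2 .
\]
Thus $m(s)\to\infty$ as $s\to0$. From $\ip{x-x_m}{v'}\le0$ and $|w|\le s^2$ we obtain
$\ip{x}{v}\le\ip{x_{m(s)}}{v}+s$. Hence $\ip{x}{v}\le\sigma_\infty(v)$ for every $v$,
that is, $x\in F$.

\smallskip
\emph{Case 2: $K$ is closed and \textup{(W)} holds.} Let $G$ be given by Theorem
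\ref{chain} for the chain $(A_n)$, and let $(x,y)\in G^+$. For all $n$, $v$ and $w$
we have
\begin{equation}\label{pert}
\sigma_n(v+w)+\sigma_n(v-w)\le2\sigma_n(v)+|w|,\qquad
(\sigma_0-\sigma_n)(v\pm w)\ge(\sigma_0-\sigma_n)(v)-|w|.
\end{equation}
Suppose that $\sigma_n(v)<\sigma_0(v)$. For $0<\eps<\sigma_0(v)-\sigma_n(v)$, take
$w$ from Lemma \ref{peak}. Then both $v+w$ and $v-w$ are $n$-regular. Average the
estimates of Theorem \ref{chain} for these two functionals, use (\ref{pert}), and let
$\eps\to0$. This shows that the conclusions of Theorem \ref{chain} hold, with
$\beta=n$, for every $v$ such that $\sigma_n(v)<\sigma_0(v)$.

In particular, (\ref{one}) holds whenever $\sigma_\infty(v)<\sigma_0(v)$. For an
arbitrary $v$, Lemma \ref{peak} with $n=0$ gives functionals $v\pm w$ of this kind
with $|w|$ arbitrarily small. Averaging once more, we obtain (\ref{one}) for all
$v\in Y$. Therefore $G$ is confined.

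By (W) we may take $x\in K$ and $|y|\le\frac14$. Then
$\ip{x}{v}\le\frac34\sigma_0(v)+\frac14\sigma_\infty(v)$ for all $v$. Indeed, this
follows from (\ref{two}) as $n\to\infty$ when $\sigma_\infty(v)<\sigma_0(v)$, and
from (\ref{one}) otherwise. By the separation theorem,
\[
x=\tfrac34\zeta+\tfrac14\zeta'\qquad\text{for some }\zeta\in\wt{A_0},\ \zeta'\in F.
\]
The point $\zeta$ is the limit of a net of finite convex combinations of the $x_m$.
Along a subnet, the coefficient of each $x_m$ converges to some $\lambda_m\ge0$, and
$\lambda:=1-\sum_m\lambda_m\ge0$. For all $n$ and $v$,
\[
\ip{\zeta}{v}\le\sum_{m<n}\lambda_m\ip{x_m}{v}+\Big(1-\sum_{m<n}\lambda_m\Big)\sigma_n(v).
\]
Put $z:=\sum_m\lambda_mx_m$, which belongs to $X$ by countable convexity. Letting
$n\to\infty$ gives $\ip{\zeta-z}{v}\le\lambda\sigma_\infty(v)$. Consequently,
\[
\ip{x-\tfrac34z}{v}\le\left(\tfrac14+\tfrac34\lambda\right)\sigma_\infty(v)\qquad(v\in Y).
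\]
So $(x-\frac34z)/(\frac14+\frac34\lambda)$ lies in $F\cap X$. Since $K$ is closed,
$F\cap X\subset\wt K\cap X=K$.
\end{proof}

\subsection{The uncountable case}

\begin{proposition}\label{trans}
Let $K$ be non-empty, bounded and countably convex. If \textup{(W)} and \textup{(b)}
hold, then $K$ is compact.
\end{proposition}

\begin{proof}
Call a family of relatively closed convex subsets of $K$ \emph{centered} if its
finite subfamilies have non-empty intersections. It suffices to show that every
centered family has a non-empty intersection. Indeed, for $\xi\in\wt K$ the sets
$\{x\in K\mid\ip{x-\xi}{v}\le1\}$, $v\in Y$, form a centered family, and their only
possible common point is $\xi$. It then follows that $\wt K=K$.

Suppose the contrary. Let $\kappa$ be the least cardinality of a centered family with
empty intersection, and let $(B_\alpha)_{\alpha<\kappa}$ be such a family. By (b),
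$\kappa$ is uncountable. The set
\[
H:=\bigcap_{\alpha<\kappa}\wt{B_\alpha}\subset\wt K
\]
is non-empty, compact and convex, and $H\cap K=\bigcap_\alpha B_\alpha=\emptyset$.
Call a relatively closed convex set $D\subset K$ \emph{large} if it meets every
finite intersection of the sets $B_\alpha$.

\smallskip
\emph{Step 1: every large $D$ meets $\frac34\wt D+\frac14H$.} Put
\[
A_\alpha:=D\cap\bigcap_{\gamma<\alpha}B_\gamma\qquad(\alpha<\kappa),
\]
so that $A_0=D$. By the minimality of $\kappa$, each $A_\alpha$ is non-empty. By (b),
applied to the sets $\{u\in A_\alpha\mid\ip{u}{v}\ge\sigma_\alpha(v)-1/n\}$, every
$v\in Y$ attains its supremum on every $A_\alpha$.

Let $0<\lambda<\kappa$ be a limit ordinal and let
$s:=\inf_{\alpha<\lambda}\sigma_\alpha(v)$. The sets
$\{u\in A_\alpha\mid\ip{u}{v}\ge s\}$, $\alpha<\lambda$, form a centered family of
cardinality less than $\kappa$. They have a common point, which lies in $A_\lambda$.
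Hence $\sigma_\lambda(v)=s$, and $(A_\alpha)$ is a chain. Its limit set $F$ is
contained in $H$.

Let $G$ be given by Theorem \ref{chain} for this chain, and let $(x,y)\in G^+$. If
$\sigma_\infty(v)<\sigma_0(v)$, then $v$ is $\beta$-regular for all sufficiently large
$\beta<\kappa$, so (\ref{one}) holds.

Suppose instead that $\sigma_\infty(v)=\sigma_0(v)$. Take $a\in D$ with
$\ip{a}{v}=\sigma_0(v)$. Since $a\notin F$, there is $w\in Y$ with
$\ip{a}{w}>\sigma_\infty(w)$. For $t>0$,
\[
\sigma_0(v+tw)\ge\ip{a}{v+tw}>\sigma_\infty(v)+t\sigma_\infty(w)\ge\sigma_\infty(v+tw).
\]
So (\ref{one}) holds for $v+tw$, and letting $t\to0$ we obtain it for $v$. Thus
$x\in\wt D$, and $G$ is confined.

By (W) we may take $x\in K$ and $|y|\le\frac14$. Then $x\in\wt D\cap K=D$. Taking the
infimum over $\beta$ in (\ref{two}) when $\sigma_\infty(v)<\sigma_0(v)$, and using
(\ref{one}) otherwise, we get
\[
\ip{x}{v}\le\tfrac34\sigma_0(v)+\tfrac14\sigma_\infty(v)\qquad(v\in Y).
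\]
Hence $x\in\frac34\wt D+\frac14F\subset\frac34\wt D+\frac14H$.

\smallskip
\emph{Step 2: iteration.} For $j\ge0$ put
\[
H_j:=\left(\tfrac34\right)^j\wt K+\left(1-\left(\tfrac34\right)^j\right)H,\qquad
D_j:=K\cap H_j .
\]
The sets $H_j$ are compact, convex and decreasing. Moreover,
$H_{j+1}=\frac34H_j+\frac14H$ and $\bigcap_jH_j=H$.

The set $D_0=K$ is large. Suppose that $D_j$ is large, and let $B$ be a finite
intersection of the sets $B_\alpha$. Then $D_j\cap B$ is large. By Step 1 it contains
a point of $\frac34H_j+\frac14H=H_{j+1}$. So $D_{j+1}$ meets $B$, and $D_{j+1}$ is
large.

In particular, all the sets $D_j$ are non-empty. By (b), the set
$\bigcap_jD_j=K\cap H$ is non-empty, a contradiction.
\end{proof}

\subsection{Proofs of the main theorems}

We first deal with a non-empty convex set $K$ contained in a line. Under (W$_c$) it
is a bounded interval, by Lemma \ref{bdd}. If it is closed, it is compact. If (a)
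holds, the cyclically monotone sets $K\times\{v\}$ show that every $v$ attains its
infimum on $K$, so $K$ is compact in this case too. In proving that (ii), (iv) or (a)
is sufficient, we may therefore assume that $K$ is not contained in a line.

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{DF}, (i) implies (ii) and (iii). Clearly (iii) implies (iv).

Assume either (ii), or that $K$ is closed and (iv) holds. By Lemma \ref{red}, (W)
holds in both cases, and (a) holds in the first. By Lemmas \ref{bdd} and \ref{compl},
$K$ is bounded and countably convex. Proposition \ref{seq} gives (b), and Proposition
\ref{trans} gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{cyc}]
The implication (a)$\Rightarrow$(b) is contained in Proposition \ref{seq}.

Assume (b), and let $G\subset K\times Y$ be non-empty and cyclically monotone. Fix
$(u_0,v_0)\in G$ and, following Rockafellar \cite{Rock}, put
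\[
\phi(x):=\sup\Big\{\ip{x-u_n}{v_n}+\sum_{l=0}^{n-1}\ip{u_{l+1}-u_l}{v_l}\ \Big|\
n\ge0,\ (u_1,v_1),\dots,(u_n,v_n)\in G\Big\}.
\]
The function $\phi:X\to(-\infty,+\infty]$ is convex and lower semicontinuous,
$\phi(u_0)=0$, and
\[
\phi(x)\ge\phi(u)+\ip{x-u}{v}\qquad(x\in X,\ (u,v)\in G).
\]
By (b), applied to a sequence of sublevel sets, $\phi$ attains its infimum over $K$
at some $x$, and $\phi(x)$ is finite. For $(u,v)\in G$ we get
$\ip{x-u}{v}\le\phi(x)-\phi(u)\le0$. Thus $(x,0)\in G^+$.
\end{proof}

\section{Examples separating the classes of comparison sets}\label{S7}

We begin by identifying what countable monotone sets can detect.

\begin{corollary}\label{count}
Let $(X,Y,\ip{\cdot}{\cdot})$ be a dual system and let $K\subset X$ be non-empty and
convex. Then $G^+\cap(K\times\{0\})\ne\emptyset$ for every countable monotone
$G\subset K\times Y$ if and only if, for every sequence $(y_n)$ in $Y$, the image of
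$K$ under $x\mapsto(\ip{x}{y_n})_n$ is compact in $\R^\N$.
\end{corollary}

\begin{proof}
The image is compact exactly when $K$ is $\sigma(X,Y_0)$-compact, where
$Y_0:=\lin\{y_n\mid n\in\N\}$. Sufficiency thus follows from Theorem \ref{DF} in the
system $(X,Y_0)$.

Conversely, the topology $\sigma(X,Y_0)$ has a countable base, so every intersection
of closed half-spaces equals a countable subintersection. Hence the extension
property for countable monotone sets implies it for all monotone subsets of
$K\times Y_0$. Apply Theorem \ref{main} in $(X,Y_0)$.
\end{proof}

Condition (b) implies the condition of Corollary \ref{count}. Indeed, it forces $K$
to be bounded, and every point in the closure of the image has a decreasing countable
base of closed convex neighborhoods, whose preimages must have a common point in $K$.
The extension property for the various classes of sets $G$ therefore satisfies
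\[
\text{monotone}\ \Rightarrow\ \text{cyclically monotone}\ \Rightarrow\
\text{countable monotone}\ \Rightarrow\ \text{constant},
\]
where the last class consists of the sets $K\times\{v\}$ that appear in James's
theorem. None of these implications can be reversed.

In the next two examples $I$ is an index set, $Y$ is the space of finitely supported
real functions on $I$, and $X$ is a subspace of $\R^I$ containing $Y$. The pairing is
$\ip{x}{y}=\sum_ix_iy_i$. The set $K:=X\cap[0,1]^I$ is closed, bounded and convex.

\begin{example}
Let $I=\omega_1$ and let $X$ consist of the functions with countable support. Every
sequence in $K$ lies in a compact cube $[0,1]^J\times\{0\}\subset K$ with $J$
countable. So (b) holds, and every cyclically monotone subset of $K\times Y$ extends
into $K\times\{0\}$.

Let $e_\alpha$ be the coordinate vectors, and put
\[
u_\alpha:=\mathbf 1_{[0,\alpha)}+\tfrac12e_\alpha\in K,\qquad
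G:=\{(u_\alpha,-e_\alpha)\mid\alpha<\omega_1\}.
\]
For $\beta<\alpha$ we have
$\ip{u_\alpha-u_\beta}{e_\beta-e_\alpha}=\frac12-\frac12=0$, so $G$ is monotone. But
$(x,0)\in G^+$ requires $x_\alpha\ge\frac12$ for all $\alpha<\omega_1$, which no
$x\in X$ satisfies.
\end{example}

\begin{example}
Let $I=\omega_1\times\N$. Let $X$ consist of the functions that vanish outside the
union of a countable set and finitely many rows $\omega_1\times\{n\}$. The projection
of $K$ on any countable set of coordinates is a full cube. By Corollary \ref{count},
every countable monotone subset of $K\times Y$ extends into $K\times\{0\}$.

The sets $C_n:=\{x\in K\mid x=1\text{ on the first }n\text{ rows}\}$ are non-empty,
closed, convex and decreasing, and their intersection is empty. By Theorem \ref{cyc},
some cyclically monotone subset of $K\times Y$ has no such extension.
\end{example}

\begin{example}
In $\R^2$, take the convex hull of two distinct closed unit discs, and remove one
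endpoint of one of its two straight edges. The remaining set is convex and every
linear functional attains its infimum on it. It is not compact, so it fails the
condition of Corollary \ref{count}.
\end{example}

\section{Bounded targets and a criterion for semi-reflexivity}\label{S8}

The theorems of Debrunner--Flor and Browder use the graph of a map as the target, and
\cite{Voisei} uses dissipative sets. As long as the target is bounded in the sense
below, neither choice allows compactness to be weakened.

\begin{corollary}\label{targets}
Let $(X,Y,\ip{\cdot}{\cdot})$ be a dual system and let $K\subset X$ be non-empty,
closed and convex. Then $K$ is compact if and only if there is a set
$S\subset X\times Y$ such that
\[
\sup_{(x,y)\in S}|y|_K<\infty\qquad\text{and}\qquad
G^+\cap S\ne\emptyset\ \text{ for every monotone }G\subset K\times Y.
\]
\end{corollary}

\begin{proof}
If $K$ is compact, take $S=K\times\{0\}$. Conversely, let $M>0$ bound $|y|_K$ on $S$,
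and let $T$ be maximal monotone with $D(T)\subset K$. The set
$\Graph(MT)=(\Graph(MT))^+$ meets $S$. So (iv) of Theorem \ref{main} holds.
\end{proof}

\begin{remark}
The bound on $S$ is needed. If $K$ is a whole Hilbert space, the graph of $-I$ meets
every maximal monotone graph, by Minty's surjectivity theorem. We make no claim here
about unbounded targets.
\end{remark}

\begin{corollary}\label{semi}
For a real Hausdorff locally convex space $E$, the following are equivalent.
\begin{itemize}
\item[\textup{(1)}] $E$ is semi-reflexive.
\item[\textup{(2)}] Every maximal monotone $T:E\rightrightarrows E^*$ with bounded
domain is surjective.
\item[\textup{(3)}] Every maximal monotone $T:E\rightrightarrows E^*$ with bounded
domain has dense range for the strong topology $\beta(E^*,E)$.
\end{itemize}
In particular, a normed space satisfies \textup{(2)} or \textup{(3)} if and only if
it is a reflexive Banach space.
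\end{corollary}

\begin{proof}
The space $E$ is semi-reflexive if and only if its bounded subsets are relatively
weakly compact \cite[IV.5.5]{Schaefer}. So (1) implies (2), by Theorem \ref{DF}
applied to the closed convex hull of $D(T)$. Clearly (2) implies (3).

Assume (3), and let $K\subset E$ be non-empty, bounded, closed and convex. The set
$\{y\in E^*\mid|y|_K\le1\}$ is a strong neighborhood of $0$, so (iv) of Theorem
\ref{main} holds. Hence $K$ is weakly compact, and (1) follows.
\end{proof}

For example, on the incomplete normed space of \cite{James71} every continuous linear
functional attains its norm. Nevertheless, some maximal monotone operator with domain
in its unit ball has a range that is not dense.

\begin{corollary}\label{barrel}
Let $E$ be a real Hausdorff locally convex space. Every maximal monotone
$T:E\rightrightarrows E^*$ with weak$^*$-bounded range has $D(T)=E$ if and only if
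the Mackey topology of $E$ is barrelled.
\end{corollary}

\begin{proof}
The Mackey topology is barrelled if and only if every weak$^*$-bounded subset of
$E^*$ is contained in a weak$^*$-compact absolutely convex set
\cite[IV.3.2 and IV.5.2]{Schaefer}. This means that every weak$^*$-closed,
weak$^*$-bounded convex set is weak$^*$-compact. Apply the equivalence of (i) and
(iii) in Theorem \ref{main} to the system $(E^*,E)$ and the operators $T^{-1}$.
\end{proof}

\end{document}
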